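# Which Norms Can Be Solved by Redundant Parametrization?

Claude

*Autonomous unpublished manuscript*

## Abstract

Ziyin and Wang showed that an $L_1$ penalty can be exchanged for a smooth reparametrization with weight decay, without changing the local minima of any loss. We determine how far this extends. A norm has a twice differentiable reparametrization that preserves local minima and turns every spurious stationary point into a strict saddle if and only if its dual unit ball is a spectrahedron. The same condition characterizes the norms that weight decay can induce. For every such norm, an explicit bilinear parametrization with weight decay has only true local minima and strict saddles after almost every linear perturbation of a smooth loss. For some norms, no parametrization with weight decay preserves local minima without the perturbation. Polyhedral norms need no perturbation for this, and the least possible number of parameters is the number of vertices of the unit ball.

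## 1 Introduction

Penalties that promote structure are usually nonsmooth, while the standard training tools are built for smooth objectives. The *spred* method of Ziyin and Wang (2023) resolves this conflict for the $L_1$ norm by writing $v=U\odot W$ and applying weight decay to the factors. Their main theorems show that the global and local minima of the two objectives correspond, for every loss.

Later work established such correspondences for further penalties, one family at a time. Kolb et al. (2026) leave open which regularizers have a smooth reformulation. Levin et al. (2025) ask whether fundamental obstructions can rule out parametrizations with good landscapes.

Our main contribution is a classification of the norms for which the landscape theorem of Ziyin and Wang holds together with a strict saddle guarantee. We construct a parametrization for every norm in the class, and prove that no twice differentiable parametrization works for any other norm. The class contains the fused lasso, $L_\infty$, the spectral norm and the latent tensor trace norm. It excludes the sparse group lasso.

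## 2 Related Works

**Redundant Parametrization.** Hoff (2017) and Poon and Peyré (2021) studied Hadamard parametrizations of linear and convex models. Ziyin and Wang (2023) treated $L_1$ and group $L_1$ with arbitrary losses. The closest later work is Kolb et al. (2026). They match local minima for $L_q$ and $L_{p,q}$ penalties, and give a sufficient condition on a given parametrization through lower hemicontinuity of its solution map. Xu et al. (2026) study the training dynamics for $L_q$. Ouyang et al. (2024) show that second-order stationary points of *spred* map to stationary points of the $L_1$ problem. Dai et al. (2021) study which regularizers weight decay can induce within the class of linear networks.

**Smooth Lifts.** Levin et al. (2025) characterize when a *given* parametrization preserves local minima, and when it sends second-order stationary points to stationary points. We characterize the norms for which a parametrization with both properties *exists*. Our proof of Theorem 3 borrows their idea of turning a failure of openness into a smooth loss.

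**Sources of the Techniques.** Our bilinear parametrization is a linear image of the usual factorization of the nuclear norm (Rennie and Srebro, 2005). Such norms appear in Soh and Chandrasekaran (2019), and the underlying polarity in Ramana and Goldman (1995). Theorem 2(i) is the standard argument for square Burer–Monteiro factors (Burer and Monteiro, 2003; Ding and Wright, 2025). Theorem 2(ii) adapts the genericity arguments of Bolte et al. (2011) and Drusvyatskiy et al. (2016) to a stratification compatible with the parametrization. The construction for Theorem 1(d) builds on Whitney's (1935) function that is nonconstant on a connected critical set, and on Assouad's (1983) snowflake embeddings.

## 3 Algorithm and Theory

We state the classification first and then examine what weight decay alone can achieve. The proofs are in Appendix A.

### 3.1 Landscape of General Reparametrizations

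Let $R$ be a norm on $\mathbb R^d$, with the regularization strength absorbed into it. Write $R^*$ for the dual norm, $B^*$ for its unit ball, and $|\cdot|$ for the Euclidean or Frobenius norm. A **form** of $R$ is a pair of $C^2$ maps $\varphi:\mathbb R^m\to\mathbb R^d$ and $\rho:\mathbb R^m\to\mathbb R$ such that
$$R(v)=\min\{\rho(\theta):\varphi(\theta)=v\}\quad\text{for all }v .$$
This is the $C^2$ version of the smooth variational form of Kolb et al. It is a **weight-decay form** if $\rho(\theta)=\frac12|\theta|^2$. For a loss $L$, we compare
$$F(v)=L(v)+R(v)\qquad\text{and}\qquad G(\theta)=L(\varphi(\theta))+\rho(\theta).$$
Call $\theta$ **balanced** if $\rho(\theta)=R(\varphi(\theta))$. For *spred* this means $|U_i|=|W_i|$. In any form, the global minima of $G$ are exactly the balanced points over global minima of $F$. The local landscape is described by two further properties.

- A form is **faithful** if, for every function $L$, the local minima of $G$ are exactly the balanced points over local minima of $F$.
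- A form is **strict** if, for every $C^2$ loss, each second-order stationary point of $G$ (meaning $\nabla G=0$ and $\nabla^2G\succeq0$) is balanced and maps to a stationary point $v$ of $F$ (meaning $-\nabla L(v)\in\partial R(v)$).

Theorem 2 of Ziyin and Wang says that *spred* is faithful and that all its stationary points are balanced. They also argue for its strictness, which Ouyang et al. prove. We omit unpenalized variables, which can be appended to $\theta$ and $v$ without changing our proofs of these two properties.

The ball $B^*$ is a **spectrahedron** if there are real symmetric $n\times n$ matrices $A_i$ with
$$B^*=\{y: A(y)\preceq I\},\qquad A(y)=\textstyle\sum_i y_iA_i. \tag{1}$$
Let $s(R)$ be the least such $n$.

**Theorem 1.** *For a norm $R$, the following are equivalent.*

*(a) $B^*$ is a spectrahedron.*

*(b) $R$ has a weight-decay form.*

*(c) $R$ has a strict form.*

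*(d) For every integer $p\ge2$, $R$ has a $C^p$ form that is faithful and strict, in which $\rho$ is coercive, all stationary points of $G$ are balanced for every differentiable loss, and $\varphi$ maps the balanced set homeomorphically onto $\mathbb R^d$.*

*Every form as in (b) or (c) has $m\ge s(R)$ parameters.*

In (d), the local minima of $G$ and $F$ are therefore in bijection for every loss. The proof of (c)⇒(a) is local and uses only linear losses. Thus, when (a) fails, the epigraph of $R$ has no smooth lift with the "$2\Rightarrow1$" property of Levin et al. This is an obstruction of the kind they asked for.

The form in (d) proves existence and is not meant for computation. Its penalty is not weight decay, and all its balanced points are stationary. For computation, note that (1) and $B^*=-B^*$ give $B^*=\{y:\|A(y)\|_{\rm op}\le1\}$. Take any symmetric $A_i$ with this last property, and set
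$$\varphi(U,W)_i=\operatorname{tr}(U^\top A_iW),\qquad \rho(U,W)=\tfrac12\left(|U|^2+|W|^2\right). \tag{2}$$
Here $U$ and $W$ are square. If the $A_i$ share a block diagonal pattern, $U$ and $W$ may be restricted to it. The algorithm is to minimize $G$ by gradient descent and output $\varphi(U,W)$. With $A(y)=\operatorname{diag}(y)$ it is *spred*.

**Theorem 2.** *(i) The pair (2) is a strict weight-decay form of $R$.*

*(ii) Let $L$ be $C^2$. For almost every $b\in\mathbb R^d$, the following are equivalent for the loss $L-\langle b,\cdot\rangle$:*

1. *$\theta$ is a second-order stationary point of $G$;*
2. *$\theta$ is a local minimum of $G$;*
3. *$\theta$ is balanced and $\varphi(\theta)$ is a local minimum of $F$.*

*(iii) Suppose also that $L$ is real analytic and bounded below, and take such a $b$ with $R^*(b)<1$. For each $c$ and each sufficiently small constant step size, gradient descent from almost every point of $\{G<c\}$ converges to a point satisfying 1–3.*

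An arbitrarily small random tilt thus removes both spurious minima and degenerate saddles. One might hope that a better choice of $\varphi$ would make weight decay faithful without a tilt. The next theorem rules this out.

For a $2\times2\times2$ tensor $v$, let $v_{(1)},v_{(2)},v_{(3)}$ be its three $2\times4$ unfoldings. The latent trace norm (Tomioka and Suzuki, 2013) is the norm with dual $R^*(y)=\max_k\|y_{(k)}\|_{\rm op}$. It satisfies (1) with the three blocks $\left(\begin{smallmatrix}0&y_{(k)}\\ y_{(k)}^\top&0\end{smallmatrix}\right)$.

**Theorem 3.** *For every weight-decay form of the latent trace norm, there is a $C^\infty$ loss for which some local minimum of $G$ does not map to a local minimum of $F$.*

So Theorem 1(d) cannot require weight decay, and Theorem 2(ii) cannot drop the tilt. For polyhedral norms this conflict disappears, and the cost can be determined exactly.

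**Theorem 4.** *Let the unit ball of $R$ be a polytope with $N$ vertices $\pm a_1,\dots,\pm a_{N/2}$. Then $\varphi(U,W)=\sum_jU_jW_ja_j$ gives a faithful and strict weight-decay form with $N$ parameters. No weight-decay form and no strict form has fewer.*

### 3.2 Examples

The fused lasso on a graph is $R(v)=\sum_i|v_i|+\sum_{i\sim j}|v_i-v_j|$. The table gives the least number of parameters in a form that is strict or uses weight decay. It is verified in Appendix A.5.

| Norm | Least number of parameters |
|---|---|
| $L_1$ | $2d$, so *spred* is optimal |
| $L_\infty$ | $2^d$ |
| Fused lasso on a path | $d(d+1)$ |
| Fused lasso on a $k\times k$ grid | finite, at least $2^{(k-1)\lfloor k/2\rfloor}$ |
| Spectral norm on $k\times k$ matrices | finite, at least $2^k$ |
| $L_q$ norm with $1<q<\infty$, $q\ne2$, $d\ge2$ | no such form |
| Sparse group lasso with a group of size at least 2 | no such form |
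| Overlapping groups, $\sqrt{v_1^2+v_2^2}+\sqrt{v_2^2+v_3^2}$ | no such form |

The sparse group lasso is a positive combination of the two penalties treated by Ziyin and Wang. The class in Theorem 1 is therefore not closed under sums.

## 4 Discussion

Whether a norm can be smoothed with a benign landscape depends on a single property of its dual ball. Twice differentiability matters here. For the $L_4$ norm, $\varphi(\theta)=|\theta|^2\theta/(2R(\theta))$ induces $R$ by weight decay and has a Lipschitz derivative, but it is not $C^2$ at the origin.

Two questions remain. The norms with a faithful weight-decay form include the polyhedral ones and form a proper subclass of those in Theorem 1, but we do not characterize them. Also, our convergence result concerns full gradients and does not cover minibatch noise.

## References

- Assouad (1983). Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*.
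- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Bochnak, Coste, Roy (1998). *Real Algebraic Geometry*. Springer.
- Bolte, Daniilidis, Lewis (2011). Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.*
- Burer, Monteiro (2003). A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.*
- Dai, Karzand, Srebro (2021). Representation costs of linear neural networks: analysis and design. *NeurIPS*.
- Ding, Wright (2025). On squared-variable formulations for nonlinear semidefinite programming. arXiv:2502.02099.
- Drusvyatskiy, Ioffe, Lewis (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*
- Hoff (2017). Lasso, fractional norm and structured sparse estimation using a Hadamard product parametrization. *Comput. Statist. Data Anal.*
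- Hoffman (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.
- Kolb, Müller, Bischl, Rügamer (2026). Smoothing the edges: smooth optimization for sparse regularization using Hadamard overparametrization. *Machine Learning*; arXiv:2307.03571.
- Lee, Panageas, Piliouras, Simchowitz, Jordan, Recht (2019). First-order methods almost always avoid strict saddle points. *Math. Program.*
- Levin, Kileel, Boumal (2025). The effect of smooth parametrizations on nonconvex optimization landscapes. *Math. Program.*; arXiv:2207.03512.
- Ouyang, Liu, Pong, Wang (2024). Kurdyka–Łojasiewicz exponent via Hadamard parametrization. arXiv:2402.00377.
- Poon, Peyré (2021). Smooth bilevel programming for sparse regularization. *NeurIPS*.
- Ramana, Goldman (1995). Some geometric results in semidefinite programming. *J. Global Optim.*
- Rennie, Srebro (2005). Fast maximum margin matrix factorization for collaborative prediction. *ICML*.
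- Saunderson, Parrilo, Willsky (2015). Semidefinite descriptions of the convex hull of rotation matrices. *SIAM J. Optim.*
- Soh, Chandrasekaran (2019). Learning semidefinite regularizers. *Found. Comput. Math.*
- Tomioka, Suzuki (2013). Convex tensor decomposition via structured Schatten norm regularization. *NeurIPS*.
- Whitney (1935). A function not constant on a connected set of critical points. *Duke Math. J.*
- Xu, Yang, Xu, Teng (2026). Theoretical analysis of sparse optimization with reparameterization, weight decay, and adaptive learning rate. arXiv:2605.25134.
- Ziyin, Wang (2023). *spred*: Solving $L_1$ penalty with SGD. *ICML*; arXiv:2210.01212.

## A Proof

We use throughout that $\partial R(v)=\{y\in B^*:\langle y,v\rangle=R(v)\}$. Since $G\ge F\circ\varphi$, with equality at balanced points, a balanced point over a local minimum of $F$ is always a local minimum of $G$. For faithfulness, only the converse needs proof.

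### A.1 Proof of Theorem 1

Theorem 2(i) gives (a)⇒(b), and (d)⇒(c) is trivial.

**(c)⇒(a).** Take a balanced $\theta_0$ over $0$. Since $\rho\ge R\circ\varphi\ge0$ and $\rho(\theta_0)=0$, we have $\nabla\rho(\theta_0)=0$, and hence $D\varphi(\theta_0)=0$. Put $H=\nabla^2\rho(\theta_0)\succeq0$ and $A_i=\nabla^2\varphi_i(\theta_0)$.

For the loss $-\langle y,\cdot\rangle$, the point $\theta_0$ is stationary with Hessian $H-A(y)$. If $y\in B^*$, it is a global minimum, so $A(y)\preceq H$. Conversely, if $A(y)\preceq H$, strictness gives $y\in\partial R(0)=B^*$. Hence $B^*=\{y:A(y)\preceq H\}$.

For small $y$ we have $-H\preceq A(y)\preceq H$, so each $A_i$ annihilates $\ker H$. Restricting to the range of $H$ and conjugating by $H^{-1/2}$ gives (1) with $n\le m$.

**(b)⇒(a).** Now $\theta_0=0$ and $H=I$, and as above $y\in B^*$ implies $A(y)\preceq I$. Conversely, let $A(y)\preceq I$. Fix $v$ and take balanced $\theta_t$ over $tv$, so that $\frac12|\theta_t|^2=tR(v)$. As $t\downarrow0$,
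$$t\langle y,v\rangle=\tfrac12\theta_t^\top A(y)\theta_t+o(t)\le tR(v)+o(t).$$
Thus $y\in B^*$, and (1) holds with $n=m$.

The remaining implication (a)⇒(d) requires a lemma. It embeds $\mathbb R^d$ as a fractal set $Z$ and provides smooth coordinates $x,\delta$ on the complement.

**Lemma 1.** *Let $l\ge1$, $p\ge2$ and $\alpha=1/(p+1)$. For some $k$, there are continuous maps $x(\theta)\in\mathbb R^d$ and $\delta(\theta)\ge0$ of $\theta=(z,w)\in\mathbb R^k\times\mathbb R^l$ with the following properties, where $Z=\{\delta=0\}$.*

1. *The map $(x,\delta)$ is proper, $w=0$ on $Z$, and $x:Z\to\mathbb R^d$ is a homeomorphism.*
2. *For all $\theta$ and all $\theta_0\in Z$, we have $\delta(\theta)+|x(\theta)-x(\theta_0)|\le C|\theta-\theta_0|^{p+1}$.*
3. *Off $Z$, the maps are smooth and $|D^jx|+|D^j\delta|\le C\delta^{1-\alpha j}$ for $1\le j\le p$.*
4. *Off $Z$, any velocity $(\dot x,\dot\delta)$ is realized by a tangent vector with $\dot w=\alpha(\dot\delta/\delta)w$.*

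*Proof.* **Step 1: a family of curves.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Put $a=\frac12\alpha\ln2$. We will choose $\varepsilon<1/16$ small, and then an integer $J\ge3$ large. For large $J$, there is a smooth $J$-periodic $\psi:\mathbb R\to[\varepsilon,1/\varepsilon]$ with
$$\psi=1/\varepsilon\text{ on }[-2,-1],\qquad\psi(0)=\varepsilon,\qquad(\ln\psi)'\le a .$$
For $j\in\mathbb Z/J\mathbb Z$ and $\xi,t\in\mathbb R$, define centers and radii
$$c_j(\xi,t)=\sum_{n\in\mathbb Z,\ n\equiv j}2^{-\alpha n}\chi(t-n)\big(e^{\mathrm i2^n\xi}-1\big),\qquad r_j(t)=2^{-\alpha t}\psi(t-j).$$
Only terms with $n<t+2$ are nonzero, and the series converges locally uniformly with all derivatives. Define $\gamma_t:\mathbb R\to\mathbb C^J$ by
$$\gamma_t(s)_j=\frac{c_j(2^{-t}s,t)}{r_j(t)}=\sum_{n\equiv j}P_n\,\chi(t-n)\big(e^{\mathrm i2^{n-t}s}-1\big),\qquad P_n=\frac{2^{\alpha(t-n)}}{\psi(t-n)}.$$
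Summing geometric series gives $|\gamma_t'|,|\gamma_t''|\le C_0/\varepsilon$, with $C_0$ independent of $\varepsilon,J,t$. We claim that
$$|\gamma_t(s)-\gamma_t(s')|\ge\frac{\min(|s-s'|,1)}{4\varepsilon}. \tag{3}$$

Let $h=|s-s'|>0$. Let $n$ be the largest integer with $n\le t$ and $q:=2^{n-t}h\le1$. Then $q>\frac12\min(h,1)$. Also $P_n\ge1/\varepsilon$, because $\psi(t-n)\le\varepsilon e^{a(t-n)}$. Consider the difference in the coordinate $j\equiv n$.

- Term $n$ has modulus $2P_n\sin(q/2)\ge0.9P_nq$.
- For $i\ge1$, term $n-iJ$ has modulus at most $P_nq\,2^{-(1-\alpha)iJ}$.
- For $i\ge1$, term $n+iJ$ vanishes if $n=\lfloor t\rfloor$. Otherwise $q>\frac12$, and its modulus is at most $4P_nq\,2^{-\alpha iJ}$.

For large $J$, the sum has modulus at least $P_nq/2$. This proves (3), and hence $|\gamma_t'|\ge1/(4\varepsilon)$.

**Step 2: an energy.** Let $z=(z_1,\dots,z_d)$ with $z_i\in\mathbb C^J=\mathbb R^{2J}$. For $x\in\mathbb R^d$, set
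$$\nu_0=2^{\alpha t}w,\qquad\nu_i=\Big(\frac{z_{ij}-c_j(x_i,t)}{r_j(t)}\Big)_j,\qquad E(\theta;x,t)=\sum_{i=0}^d|\nu_i|^2 .$$
Fix $\theta$ and $t$, and use the variable $s=2^tx$. Suppose $E\le4$ at $\bar s$. By (3), the whole set $\{E\le4\}$ lies in the box $\max_i|s_i-\bar s_i|\le16\varepsilon$. On this box, the Hessian of $E$ is diagonal, with entries
$$2|\gamma_t'|^2-2\langle\nu_i,\gamma_t''\rangle\ge\frac1{8\varepsilon^2}-\frac{2(2+16C_0)C_0}{\varepsilon}\ge1$$
for small $\varepsilon$. This proves:

**(A)** If $E\le4$ for some $x$, then $E$ has a unique minimizer in $x$, and it is the only critical point with $E\le4$.

Now fix $\theta$ and $x$. We have $r_j'/r_j\le-a$. Only a term with $t-n\in(-2,-1)$ contributes to $\partial_tc_j$. There is at most one such $n$, and for it $r_j=2^{-\alpha t}/\varepsilon$. Hence
$$\partial_tE\ge2aE-4\|\chi'\|_\infty\,\varepsilon\sqrt{dE}.$$
For small $\varepsilon$, this proves:

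**(B)** $\partial_tE\ge aE$ whenever $E\ge\frac14$. So once $E$ reaches $\frac14$, it grows at least exponentially in $t$.

**Step 3: the coordinates.** The sets $K_t(\theta)=\{x:E(\theta;x,t)\le1\}$ are compact, with diameter at most $\sqrt d\,2^{-t}$. By (B), they decrease in $t$ and are nonempty for sufficiently negative $t$. Put
$$t(\theta)=\sup\{t:K_t(\theta)\neq\emptyset\},\qquad\delta(\theta)=2^{-t(\theta)}.$$
The intersection of the $K_t(\theta)$ over $t<t(\theta)$ is a single point, which we call $x(\theta)$. If $t(\theta)=\infty$, this follows from the diameter bound. Otherwise the intersection is $K_{t(\theta)}(\theta)$, the minimum of $E$ at $t(\theta)$ is exactly $1$, and (A) applies.

By (A) and (B), the system
$$\nabla_xE=0,\qquad E=1 \tag{4}$$
has a solution $(x,t)$ exactly when $\theta\notin Z$, and that solution is $(x(\theta),t(\theta))$.

At a solution $(\theta_1,x_1,t_1)$, rescale by writing
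$$\theta=\theta_1+2^{-\alpha t_1}\tilde\theta,\qquad x=x_1+2^{-t_1}\tilde x,\qquad t=t_1+\tilde t.$$
At the origin, the derivatives of $E$ up to order $p+1$ in these variables are bounded independently of $\theta_1$. Indeed, $2^{\alpha t_1}(z_{ij}-c_j)$ and $2^{\alpha t_1}w$ are bounded there because $E=1$. Their derivatives are bounded by the geometric series of Step 1. The factors $2^{-\alpha t_1}/r_j$ have bounded derivatives by periodicity of $\psi$.

The Jacobian of $(\nabla_{\tilde x}E,E)$ in $(\tilde x,\tilde t)$ is block triangular, with diagonal blocks $\nabla^2_{\tilde x}E\succeq I$ and $\partial_tE\ge a$. Its inverse is therefore uniformly bounded. By the implicit function theorem, the complement of $Z$ is open and $(\tilde x,\tilde t)$ is smooth in $\tilde\theta$. Implicit differentiation bounds its first $p$ derivatives at the origin uniformly. Undoing the scaling gives property 3.

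System (4) says that $\sum_i|\nu_i|^2=1$ and $\nu_i\perp\gamma_t'(2^tx_i)$ for $i\ge1$. Along any smooth path of $(x,t)$, keep $\nu_0$ fixed and move each $\nu_i$ by parallel transport in the normal spaces. The resulting path of $\theta$ solves (4) and has $w=\delta^\alpha\nu_0$. This gives property 4.

**Step 4: the set $Z$.** For fixed $x$, the ellipsoids $\{\theta:E\le1\}$ are nested in $t$ by (B). Their semi-axes lie between $\varepsilon2^{-\alpha t}$ and $2^{-\alpha t}/\varepsilon$. They shrink to a point $\iota(x)$, which is the limit of their centers, uniformly in $x$. So $\iota$ is continuous and has $w=0$. By construction, $Z=\iota(\mathbb R^d)$ and $x\circ\iota=\mathrm{id}$.

Let $\theta_0=\iota(x_0)$. By (B), $E(\theta_0;x_0,t)<\frac14$ for all $t$. Given $\theta\ne\theta_0$, choose $t$ with $|\theta-\theta_0|=\frac\varepsilon22^{-\alpha t}$. Then $x_0\in K_t(\theta)$, so
$$\delta(\theta)+|x(\theta)-x_0|\le(1+\sqrt d)\,2^{-t}.$$
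This gives property 2 and continuity at $Z$. Finally, if $\delta(\theta)\le2^{-t}$, then $\theta$ lies in the ellipsoid for $(x(\theta),t)$. Hence $(x,\delta)$ is proper, which completes property 1. $\square$

**(a)⇒(d).** Let $\kappa$ be a smooth, even, compactly supported probability density on $\mathbb R^d$. For $\delta\ge0$, put
$$\tilde R(x,\delta)=\delta+\int R(x+\delta\xi)\kappa(\xi)\,d\xi .$$
This function is Lipschitz and positively homogeneous. The integral is convex and even in $\delta$, so $\tilde R\ge R(x)+\delta$, with equality at $\delta=0$. For $\delta>0$, it is smooth and satisfies
$$\nabla_x\tilde R\in B^*,\qquad\partial_\delta\tilde R\ge1,\qquad|D^j\tilde R|\le C\delta^{1-j}\quad(1\le j\le p).$$
The last bound follows by differentiating the convolution kernel after subtracting the value of $R$ at the base point.

Take $A$ from (1). Apply Lemma 1 with $w=(\sigma,u)\in\mathbb R\times\mathbb R^n$. Let $g(\sigma)=\frac12(1+e^{-\sigma^2})$ and $Q(u)_i=u^\top A_iu$. Define
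$$\varphi=g(\sigma)\,x+Q(u),\qquad\rho=g(\sigma)\,\tilde R(x,\delta)+|u|^2 .$$

*Smoothness.* Let $f$ be $x$ or $\tilde R(x,\delta)$, viewed as a function of $\theta$, and let $\theta_0\in Z$. Property 2 gives $|f(\theta)-f(\theta_0)|\le C|\theta-\theta_0|^{p+1}$. Off $Z$, the chain rule and properties 2 and 3 give
$$|D^jf(\theta)|\le C\delta^{1-\alpha j}\le C'|\theta-\theta_0|^{p+1-j}\qquad(1\le j\le p).$$
By induction on $j$, the function $f$ is $C^p$, and its derivatives of orders $1,\dots,p$ vanish on $Z$.

*Balanced set.* By (1), $R(Q(u))=\max_{y\in B^*}u^\top A(y)u\le|u|^2$. Hence $\rho\ge R(\varphi)+\delta/2$. On $Z$ we have $\varphi=x$ and $\rho=R(x)$. So $(\varphi,\rho)$ is a form with balanced set $Z$, and $\varphi|_Z$ is a homeomorphism onto $\mathbb R^d$. Since $\rho\ge\frac12(R(x)+\delta)$, property 1 makes $\rho$ coercive.

*Off $Z$, the map $(\varphi,\rho)$ is a submersion.* Suppose $\lambda\,d\rho=\langle y,d\varphi\rangle$ with $(\lambda,y)\ne0$. Property 4 with $\dot\delta=0$ gives $y=\lambda\nabla_x\tilde R$. We may thus take $\lambda=1$, and then $y\in B^*$. Euler's identity gives $\tilde R-\langle y,x\rangle=\delta\,\partial_\delta\tilde R$. Property 4 with $\dot x=0$ and $\dot\delta=\delta$ now yields
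$$0=\big(g+\alpha\sigma g'\big)\,\delta\,\partial_\delta\tilde R+2\alpha\,u^\top(I-A(y))u .$$
The right side is positive, because $g\ge\frac12$ and $\sigma g'\ge-1/e$. This is a contradiction.

*Faithfulness.* By the submersion property, $G$ has no stationary point off $Z$. It has no local minimum there either, for any function $L$, since $\rho$ can be decreased with $\varphi$ fixed. On $Z$ we have $G=F\circ\varphi$, and $\varphi|_Z$ is a homeomorphism. So local minima of $G$ map to local minima of $F$.

*Strictness.* Let $\theta_0\in Z$, $v=\varphi(\theta_0)$ and $y=-\nabla L(v)$. Then
$$G(\theta)=F(v)-\tfrac12\sigma^2\big(R(v)-\langle y,v\rangle\big)+u^\top(I-A(y))u+O(|\theta-\theta_0|^3).$$
If the Hessian is positive semidefinite, then $y\in B^*$ and $\langle y,v\rangle\ge R(v)$. Hence $y\in\partial R(v)$. $\square$

### A.2 Proof of Theorem 2

**(i)** Put $\Theta=\operatorname{diag}\big(\frac{U+W}2,\frac{U-W}2\big)$ and $\hat A_i=\operatorname{diag}(A_i,-A_i)$. Then $\varphi_i=\operatorname{tr}(\hat A_i\Theta\Theta^\top)$ and $\rho=\operatorname{tr}(\Theta\Theta^\top)$. The product $\Theta\Theta^\top$ ranges over all positive semidefinite matrices with the given block pattern. So $\varphi(\{\rho\le1\})$ is compact and convex, with support function $\|A(y)\|_{\rm op}=R^*(y)$. It is therefore the unit ball of $R$, and (2) is a form by homogeneity.

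Let $\Theta$ be second-order stationary. Put $v=\varphi(\Theta)$, $y=-\nabla L(v)$ and $S=I-\hat A(y)$. Stationarity gives $S_j\Theta_j=0$ in each block $j$. If $\Theta_j$ is invertible, then $S_j=0$. Otherwise, take a unit vector $e\in\ker\Theta_j$. Adding $\tau\xi e^\top$ to $\Theta_j$ changes $G$ by $\tau^2\xi^\top S_j\xi+O(\tau^4)$, so $S_j\succeq0$. Thus $y\in B^*$, and
$$R(v)\ge\langle y,v\rangle=\rho(\Theta)\ge R(v).$$
So $\Theta$ is balanced and $y\in\partial R(v)$.

**(ii)** We use the following facts (Bochnak et al., 1998).

- A semialgebraic set is a finite disjoint union of smooth semialgebraic submanifolds.
- The critical values of a smooth semialgebraic map between such manifolds form a semialgebraic set of lower dimension than the target.
- A semialgebraic subset with empty interior in such a manifold has lower dimension, and so does its closure.

The norm $R$ and the balanced set $Z$ of (2) are semialgebraic.

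**Lemma 2.** *There is a finite partition of $\mathbb R^d$ into smooth semialgebraic submanifolds $M$ such that through every $\theta\in Z\cap\varphi^{-1}(M)$ passes a smooth local section $M\to Z$ of $\varphi$.*

*Proof.* Start with $M'=\mathbb R^d$. Partition $Z\cap\varphi^{-1}(M')$ into smooth semialgebraic manifolds $Z_j$. Let $D$ be the closure in $M'$ of the critical values of the maps $\varphi:Z_j\to M'$. Over $M=M'\setminus D$ these maps are submersions, so they have the required sections. Partition $D$ into manifolds and repeat on each. The dimension drops at every round. $\square$

Composing $\rho$ with a section shows that $R|_M$ is smooth. Define
$$\mathcal N_M=\{(v,y):v\in M,\ y-\nabla_MR(v)\perp T_vM\},\qquad\Gamma_M=\{(v,y):v\in M,\ y\in\partial R(v)\}.$$
Then $\mathcal N_M$ is a smooth semialgebraic manifold of dimension $d$, and $\Gamma_M$ is a semialgebraic subset of it. Let $\Lambda(v,y)=y+\nabla L(v)$, a $C^1$ map from $\mathcal N_M$ to $\mathbb R^d$. For each $M$, exclude two sets of tilts $b$:

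- the critical values of $\Lambda$, which form a null set by Sard's theorem in equal dimensions;
- the image under $\Lambda$ of $\Gamma_M\setminus\operatorname{int}_{\mathcal N_M}\Gamma_M$, which is null because that set has dimension less than $d$.

Fix any other $b$, and let $F$ and $G$ include the tilt. The implications 3⇒2⇒1 are immediate. Assume 1, and let $v=\varphi(\theta)\in M$ and $y=b-\nabla L(v)$. By (i), $\theta\in Z$ and $(v,y)\in\Gamma_M$. Since $\Lambda(v,y)=b$, this pair is a regular point of $\Lambda$ and an interior point of $\Gamma_M$.

*Along $M$.* Composing $G$ with a section through $\theta$ gives $F|_M$. So $v$ is a critical point of $F|_M$, with Hessian $\mathcal H\succeq0$ in a local parametrization $\pi$ of $M$. Use $\zeta=\pi^{-1}(v')$ and $b'=\Lambda(v',y')$ as variables on $\mathcal N_M$. It is then given by
$$\nabla_\zeta\big[(L+R-\langle b',\cdot\rangle)\circ\pi\big]=0.$$
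Its tangent space at our point is $\{\mathcal H\dot\zeta=D\pi^\top\dot b\}$, and $D\Lambda$ is the projection onto $\dot b$. Regularity forces $\ker\mathcal H=0$. Hence $\mathcal H\succ0$, and $v$ is a local minimum of $F|_M$.

*Across $M$.* Write a point near $v$ as $v'+\nu$, with $v'\in M$ near $v$ and $\nu\perp T_{v'}M$ small. Assume $\nu\neq0$, and let $\Pi$ project onto $(T_{v'}M)^\perp$. Since $(v,y)$ is interior to $\Gamma_M$, there is $c>0$ such that, for all such points,
$$\nabla_MR(v')+\Pi y+c\,\nu/|\nu|\in\partial R(v').$$
Thus $R(v'+\nu)\ge R(v')+\langle y,\nu\rangle+c|\nu|$. Near $v$, the gradient of the tilted loss is within $c/2$ of $-y$. Therefore
$$F(v'+\nu)\ge F(v')+\tfrac c2|\nu|\ge F(v),$$
which proves 3.

**(iii)** We have $G\ge\inf L+(1-R^*(b))\rho$, so the open set $\{G<c\}$ is bounded. For small $\eta$, the map $\theta\mapsto\theta-\eta\nabla G(\theta)$ preserves this set, has an invertible Jacobian on it, and decreases $G$ by at least $\frac\eta2|\nabla G|^2$.

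For analytic $G$, bounded gradient iterates with such a decrease converge to a stationary point (Absil et al., 2005). When the Jacobian is invertible, the initial points that converge to a stationary point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). Part (ii) finishes the proof. $\square$

### A.3 Proof of Theorem 3

Suppose some weight-decay form maps local minima to local minima for every $C^\infty$ loss. We will produce infinitely many orthonormal vectors in $\mathbb R^m$. Note that $R(v)\ge|v|$, with equality when some unfolding of $v$ has rank one.

**Step 1.** *Let $v_k\to v\ne0$, with $v_k\ne v$ and $R(v_k)=|v_k|$. Then every balanced $\theta$ over $v$ is a limit of balanced points over a subsequence of the $v_k$.*

Suppose not. After passing to a subsequence, the $v_k$ are distinct, and some closed ball $\mathcal U$ around $\theta$ contains no balanced point over any $v_k$. By compactness, there are $\varepsilon_k>0$ and disjoint open balls $N_k\ni v_k$, none containing $v$, such that $\rho-|\varphi|\ge\varepsilon_k$ on $\mathcal U\cap\varphi^{-1}(N_k)$.

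Choose $\beta_k\in C_c^\infty(N_k)$ with $0\le\beta_k\le\varepsilon_k$, $\beta_k(v_k)>0$ and $\|\beta_k\|_{C^k}\le2^{-k}$. Take a $C^\infty$ loss equal to $-|\cdot|-\sum_k\beta_k$ near $v$. Then $G\ge0=G(\theta)$ near $\theta$, while $F(v_k)<0=F(v)$. This contradicts the assumption.

**Step 2.** Fix an orthonormal basis $(a,a')$ of $\mathbb R^2$. Let $e_{ijk}$ be the product basis, with index $0$ for $a$ and $1$ for $a'$. For $0<\eta<\pi/2$, put $v_\eta=\cos\eta\,e_{000}+\sin\eta\,e_{011}$, and let $z$ be one of
$$e_{110},\qquad e_{101},\qquad\cos\eta\,e_{111}-\sin\eta\,e_{100}.$$
The first unfolding of $y=v_\eta+\tau z$ has orthogonal rows of lengths $1$ and $|\tau|$. For small $\tau$, the other two unfoldings have operator norm below $1$. Hence $y\in\partial R(tv_\eta)$ for all $t>0$. A balanced $\theta'$ over $tv_\eta$ minimizes $\rho-\langle y,\varphi\rangle$, so $D\varphi(\theta')^\top y=\nabla\rho(\theta')=\theta'$.

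Vary $\tau$, let $\eta\to0$, and apply Step 1. Every balanced $\theta$ over $te_{000}$ then satisfies
$$D\varphi(\theta)^\top e_{000}=\theta,\qquad D\varphi(\theta)^\top z=0\quad\text{for }z=e_{110},e_{101},e_{111},e_{011}. \tag{5}$$
The case $z=e_{011}$ follows by repeating the argument with the modes permuted.

As in A.1, $D\varphi(\theta)^\top y=A(y)\theta+o(|\theta|)$ near $0$, where $A_i=\nabla^2\varphi_i(0)$. Let $t\downarrow0$, and let $\omega_a$ be a limit point of $\theta/|\theta|$. By (5),
$$A(y)\,\omega_a=\langle y,a\otimes a\otimes a\rangle\,\omega_a\quad\text{whenever }y\perp e_{100},e_{010},e_{001}. \tag{6}$$

**Step 3.** Let $a,b$ be nonparallel unit vectors, and regard $y$ as a trilinear form. We can impose
$$y(\cdot,a,a)=y(a,\cdot,a)=y(a,a,\cdot)=\langle a,\cdot\rangle,\qquad y(\cdot,b,b)=y(b,\cdot,b)=y(b,b,\cdot)=0 .$$
Indeed, in the basis $(a,b)$, the first conditions prescribe the four values with at most one argument $b$. The second conditions prescribe the other four. By (6), $A(y)\omega_a=\omega_a$ and $A(y)\omega_b=0$. Since $A(y)$ is symmetric, $\omega_a\perp\omega_b$. There are infinitely many pairwise nonparallel directions, which is the desired contradiction. $\square$

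*Remark.* The argument for the second part of (5) applies to any faithful form of this norm. For a loss equal to $-|v|-\langle e_{011},v\rangle^2$ near $e_{000}$, every balanced point over $e_{000}$ is then second-order stationary, although $F(e_{000}+\tau e_{011})=-\tau^2$. So Theorem 1(d) cannot also preserve negative curvature at the stationary points of $F$.

### A.4 Proof of Theorem 4

The stated form is (2) with $A(y)=\operatorname{diag}(\langle a_j,y\rangle)_j$, so it is strict. List all the vertices as $a_1,\dots,a_N$. In the coordinates of A.2, we have $\varphi=\sum_jX_ja_j$ and $\rho=\sum_jX_j$, where $X_j=\Theta_j^2$.

Let $\Theta$ be a local minimum of $G$ over $v$. By continuity of square roots, $X$ is a local minimum of $L(\sum_jX_ja_j)+\sum_jX_j$ on $X\ge0$. It locally, and hence globally, minimizes $\sum_jX_j$ on the convex fiber over $v$. So $\Theta$ is balanced.

For any $v'$, the system
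$$X'\ge0,\qquad\textstyle\sum_jX_j'a_j=v',\qquad\sum_jX_j'=R(v')$$
is feasible. Hoffman's (1952) theorem bounds the distance to the solution set of a feasible linear system by a constant times the violation, with the constant independent of the right side. So some solution has $|X'-X|\le C|v'-v|$. The objective at $X'$ equals $F(v')$, so $F(v')\ge F(v)$ for $v'$ near $v$. The form is faithful.

For the lower bound, take any representation (1). The polynomial $\det(I-A(y))$ is nonzero and has degree at most $n$. It vanishes on all $N$ facets of $B^*$, so it has $N$ distinct affine factors. Thus $s(R)\ge N$, and Theorem 1 applies. $\square$

### A.5 Proofs for the Examples

**Parameter counts.** The $L_1$ and $L_\infty$ balls have $2d$ and $2^d$ vertices.

For the fused lasso, the vertices are $\pm\mathbf 1_T/R(\mathbf 1_T)$ for nonempty connected vertex sets $T$. Splitting $v$ into the connected components of the level sets of its positive and negative parts writes it as a positive combination of such vectors, with $R$ additive. So there are no other vertices. Conversely, suppose $\mathbf 1_T=v'+v''$ with $R(\mathbf 1_T)=R(v')+R(v'')$. Every term of $R$ that vanishes at $\mathbf 1_T$ then vanishes at $v'$. So $v'$ is zero off $T$ and constant on $T$, which shows that $\mathbf 1_T/R(\mathbf 1_T)$ is a vertex.

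A path has $d(d+1)/2$ nonempty connected sets. In the grid, every set containing the first column and all odd rows is connected, which leaves $(k-1)\lfloor k/2\rfloor$ free vertices.

The dual ball of the spectral norm is the nuclear norm ball, which is a spectrahedron (Saunderson et al., 2015). Its diagonal section has $2^k$ facets, so $s(R)\ge2^k$ by the argument in A.4.

**Impossibility.** We use a test on the boundary of $B^*$.

**Lemma 3.** *Assume (1), and let $R^*(y+tz)=1+o(t)$ as $t\to0$. Then either $R^*(y+tz)=1$ for all small $|t|$, or there are $c,C>0$ with $ct^2\le R^*(y+tz)-1\le Ct^2$ for all small $|t|$.*

*Proof.* Put $S=I-A(y)\succeq0$, $T=A(z)$ and $V=\ker S\ne0$. Then
$$R^*(y+tz)-1=\max_{|\xi|=1}\big(t\,\xi^\top T\xi-\xi^\top S\xi\big).$$
The hypothesis forces $e^\top Te=0$ for $e\in V$, so the maximum is nonnegative. Write $\xi=e+f$ with $e\in V$ and $f\perp V$. For some $\mu>0$ and all small $|t|$, the expression is at most
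$$2|t|\,|Te|\,|f|-\mu|f|^2\le t^2|Te|^2/\mu.$$
If $TV=0$, this gives the first alternative. Otherwise, take a unit $e\in V$ with $Te\ne0$. Testing with $\xi$ proportional to $e+\tau t\,Te$, for a small fixed $\tau>0$, gives the lower bound $ct^2$. $\square$

For $L_q$ with conjugate exponent $q'$, we have $R^*(e_1+te_2)-1\sim|t|^{q'}/q'$. This violates Lemma 3 unless $q=2$.

For the sparse group lasso, the section of $B^*$ by two coordinates of one group is a square with rounded corners. For the overlapping groups, the section $y_3=0$ is the Minkowski sum of a disc and a segment. Both boundaries have a point where a segment meets a circular arc tangentially. Along the tangent there, $R^*-1$ vanishes on one side and has exact order $t^2$ on the other. This also violates Lemma 3.

In all three cases $B^*$ is not a spectrahedron, and Theorem 1 applies. $\square$
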